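# Beyond critical damping: speed limits for the Arrow–Hurwicz differential system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the Arrow–Hurwicz system for minimizing $f$ subject to $Ax=b$ can converge when $f$ is chosen as favorably as possible among the $\alpha$-strongly convex functions with $\gamma$-Lipschitz gradient. The operator $A$ acts between real Hilbert spaces, and $AA^*\succeq\beta\,\mathrm{Id}$ with $\beta>0$. In finite dimension, no twice differentiable objective gives a uniform exponential rate above $\|A\|$, the rate of critical damping. We show that if $\alpha^2<4\beta$, then every rate below $\gamma/2$ is achieved by a suitable objective, for all solutions at once. If $\alpha\ge2\|A\|$, no objective gives a better uniform rate than the scalar oscillator with damping $\alpha$ and frequency $\|A\|$. For an invertible matrix $A$, the rate $\gamma/2$ cannot be exceeded. If, in addition, $\alpha^2<4\beta$ and $\gamma>2\|A\|$, the best attainable bound valid for all solutions and all large times has the form $\exp(-\gamma t/2+\Theta(\sqrt t))$. For one primal and one dual variable, we find the exact coefficient of $\sqrt t$.

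**AMS classification:** 37N40; 34D05; 90C25

## 1. Introduction

Let $A:X\to Y$ be a continuous linear operator between real Hilbert spaces, and let $b\in Y$. For a convex differentiable function $f$, the problem
$$\inf\{f(x)\mid Ax=b\}\tag{P}$$
has the Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$. Descending in $x$ and ascending in $\lambda$ gives the Arrow–Hurwicz system [2]
$$\dot x+\nabla f(x)+A^*\lambda=0,\qquad \dot\lambda+b-Ax=0.\tag{AH}$$
We fix $0<\alpha<\gamma$ and $\beta>0$, and assume throughout that

- **(A1)** $f$ belongs to the class $\mathcal F$ of $\alpha$-strongly convex functions with $\gamma$-Lipschitz gradient;
- **(A2)** $Y\ne\{0\}$ and $\|A^*y\|^2\ge\beta\|y\|^2$ for all $y\in Y$.

Then $L$ has a unique saddle point $(\xi,\eta)$, and we write $z=(x-\xi,\lambda-\eta)$ for the error. A feasible problem in which $A\neq0$ is bounded from below fits this setting once $Y$ is replaced by the range of $A$.

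### 1.1. Preliminary facts

Exponential estimates for (AH) go back to Polyak [3]; see also Qu and Li [4]. Niederländer [1, Corollary 4.7] showed that if $\nabla^2f=\alpha\,\mathrm{Id}$, then $\|z(t)\|$ is
$$\mathcal O\big(e^{-\alpha t/2}\big),\qquad\mathcal O\big(te^{-\alpha t/2}\big),\qquad\text{or}\qquad\mathcal O\big(e^{-(\alpha-\sqrt{\alpha^2-4\beta})t/2}\big),\tag{1}$$
according as $\alpha^2<4\beta$, $\alpha^2=4\beta$, or $\alpha^2>4\beta$. These are the three regimes of a damped oscillator, and [1, Example 6.2] singles out critical damping as the fastest. Theorem 4.1 of [1] covers certain other twice differentiable objectives. Its exponent is at most $\sqrt\beta$ and tends to zero as $\gamma\to+\infty$. Later work modifies the system by regularization [5] or preconditioning [6].

For linear oscillators with constant damping, the frequencies limit the attainable decay rate; see Freitas and Lancaster [7]. The work closest to ours is that of Ghisi, Gobbino and Haraux [8]. They showed that a *time-dependent* damping coefficient, alternating between large and small values, removes this limit, whereas uniformly large coefficients do not. We borrow the idea of alternation from them. However, (AH) is autonomous. The damping must be encoded in the curvature of a single convex function, and different solutions meet this curvature at different times.

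For momentum methods, the exact effect of non-quadratic objectives on the *worst* case is studied in [9, 10]. We consider the *best* case, which bounds every improvement of (1) that could be obtained by choosing or restricting the objective within $\mathcal F$.

### 1.2. Presentation of the results

Let $\rho(f)$ be the supremum of those $\rho$ for which there is a constant $C$ such that all solutions satisfy
$$\|z(t)\|\le Ce^{-\rho t}\|z(0)\|,\qquad\forall t\ge0.\tag{2}$$
Put $\rho^*=\sup_{f\in\mathcal F}\rho(f)$. We first show, in arbitrary Hilbert spaces, that
$$\alpha^2<4\beta\quad\Longrightarrow\quad\rho^*\ge\gamma/2.$$
Thus critical damping can be beaten by an arbitrarily large factor. Conversely, $\rho^*\le n\gamma/(n+m)$ when $n=\dim X$ and $m=\dim Y$ are finite. The two bounds agree for invertible matrices. If $A$ is $\sqrt\beta$ times an orthogonal matrix, we obtain
$$\rho^*=\begin{cases}\gamma/2,&\alpha^2<4\beta,\\ \big(\alpha-\sqrt{\alpha^2-4\beta}\big)/2,&\alpha^2\ge4\beta.\end{cases}\tag{3}$$
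For $\gamma^2>4\beta$, this function of $\alpha$ jumps at critical damping.

We also determine the next term of the optimal decay. For $\alpha<2\sigma<\gamma$, set
$$\delta=\sqrt{\gamma^2-4\sigma^2},\quad r_\pm=\frac{\gamma\pm\delta}2,\quad\kappa=\int_{r_-}^{r_+}\frac{(\gamma-\alpha)\,du}{u^2-\alpha u+\sigma^2},\quad c(\sigma)=\sqrt{\kappa\delta}.\tag{4}$$
Note that $r_-r_+=\sigma^2$ and that $\delta$, $\kappa$ and $c$ decrease with $\sigma$. Let $A$ be an invertible $n\times n$ matrix, with $\alpha^2<4\beta$ and $\gamma>2\|A\|$. We construct $f\in\mathcal F$ for which every solution obeys
$$\log\|z(t)\|\le-\gamma t/2+c(\sqrt\beta)\sqrt t+\mathcal O(\log t).$$
On the other hand, for every $f\in\mathcal F$ and almost every initial datum,
$$\limsup_{t\to+\infty}\frac{\log\|z(t)\|+\gamma t/2}{\sqrt t}\ge\frac{c(\|A\|)}{\sqrt n}.$$
For $n=1$ we may take $\beta=\|A\|^2$, and the two constants coincide.

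### 1.3. Organization

Section 2 gives two obstructions to fast decay. Section 3 constructs the fast objectives, and Section 4 proves the lower bounds. In Section 5 we interpret the construction as a penalty term in an augmented Lagrangian and list the cases left open.

## 2. Basic properties

After a translation and the subtraction of an affine function from $f$, we may assume that
$$b=0,\qquad(\xi,\eta)=(0,0),\qquad f(0)=0,\qquad\nabla f(0)=0.$$
Conversely, a normalized $f$ yields the objective $f(\cdot-\xi)$ for any right-hand side $b=A\xi$. We use this normalization in Sections 2–4, write $a=\|A\|$, and denote the flow of (AH) by $\Phi_t$.

Since $\frac d{dt}\|z\|^2/2=-\langle\nabla f(x),x\rangle$, the function $\log\|z(t)\|$ is non-increasing and $\gamma$-Lipschitz along every non-zero solution.

The first obstruction is a variant of the classical limit for linear oscillators; cf. [7].

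**Proposition 2.1.** *If $X$ is finite-dimensional and $\nabla f$ is differentiable at $\xi$, then $\rho(f)\le\|A\|$.*

*Proof.* Let $M(x,\lambda)=(-\nabla^2f(0)x-A^*\lambda,Ax)$. By Gronwall's inequality, $\varepsilon^{-1}\Phi_t(\varepsilon z_0)\to e^{tM}z_0$ as $\varepsilon\to0$. Hence (2) passes to $e^{tM}$, and it suffices to find an eigenvalue $s$ of $M$ with $|s|\le a$.

On the complexified space, $M$ is self-adjoint for the indefinite form $[z,z']=\langle x,x'\rangle-\langle\lambda,\lambda'\rangle$. Suppose that all eigenvalues satisfy $|s|>a$. Every eigenvector $z$ obeys $s\lambda=Ax$, so $[z,z]>0$. Consequently, the eigenvalues are real and distinct eigenspaces are orthogonal for the form. There is no Jordan chain, since $z=(M-s)z'$ would give $[z,z]=[z',(M-s)z]=0$. The form is therefore positive definite, which contradicts $Y\ne\{0\}$. ∎

The second obstruction holds in any dimension and does not involve $\gamma$. Its counterpart for time-dependent linear damping is the over-damping effect discussed in [8].

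**Proposition 2.2.** *Let $\alpha\ge2a$ and set $\rho_\pm=(\alpha\pm\sqrt{\alpha^2-4a^2})/2$. For every $f\in\mathcal F$, every solution with $\|x(0)\|<\|\lambda(0)\|$ satisfies*
$$\|\lambda(t)\|\ge a\big(\|\lambda(0)\|-\|x(0)\|\big)\,e^{-\rho_-t}\int_0^te^{-(\rho_+-\rho_-)s}\,ds.$$
*In particular, $\rho^*\le\rho_-$.*

*Proof.* Let $y$ solve $\ddot y+\alpha\dot y+a^2y=0$ with $y(0)=\|\lambda(0)\|$ and $\dot y(0)=-a\|x(0)\|$. Then
$$\dot y+\rho_+y=\big(\rho_+\|\lambda(0)\|-a\|x(0)\|\big)e^{-\rho_-t}.$$
As $\rho_+\ge a$, the function $y$ is positive and dominates the asserted lower bound.

Almost everywhere, $\frac d{dt}\|x\|\le-\alpha\|x\|+a\|\lambda\|$ and $\frac d{dt}\|\lambda\|\ge-a\|x\|$. As long as $\lambda\neq0$, the ratio $u=a\|x\|/\|\lambda\|$ thus satisfies $\dot u\le u^2-\alpha u+a^2$. The function $-\dot y/y$ solves the corresponding equation with the same initial value. Hence $\frac d{dt}\log\|\lambda\|\ge-u\ge\dot y/y$. It follows that $\lambda$ never vanishes and that $\|\lambda\|\ge y$. ∎

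**Remark 2.3.** If $AA^*=\beta\,\mathrm{Id}$, Proposition 2.2 shows that no objective in $\mathcal F$ improves the last two estimates in (1) for all solutions. Even the factor $t$ cannot be removed.

## 3. Objectives that beat critical damping

### 3.1. The scalar construction

Let $\alpha<2\sigma<\gamma$, use the notation (4), and put $\vartheta=\kappa/(\gamma-\alpha)$. We construct an odd function $g=f'$, with slopes in $\{\alpha,\gamma\}$, for the system
$$\dot x=-g(x)-\sigma\lambda,\qquad\dot\lambda=\sigma x.\tag{5}$$
Along any solution, $\ddot x+h\dot x+\sigma^2x=0$ almost everywhere, for some $h(t)\in[\alpha,\gamma]$. Where $x\ne0$, the instantaneous rate $u=-\dot x/x$ therefore satisfies
$$\dot u=u^2-hu+\sigma^2.\tag{6}$$
For $h=\gamma$, the slow rate $r_-$ attracts and the fast rate $r_+$ repels. For $h=\alpha$, the right-hand side is positive, so $u$ can be carried from near $r_-$ to near $r_+$.

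Given $\tau>0$, a *cycle* is the following solution of (6), starting from $u=\sigma$:

1. Use $h=\gamma$ for time $\tau$. The rate decreases to some $\ell\in(r_-,\sigma)$.
2. Use $h=\alpha$ until the rate reaches $\sigma^2/\ell<r_+$. This takes less than time $\vartheta$.
3. Use $h=\gamma$ for time $\tau$.

For constant $h$, equation (6) is invariant under $(t,u)\mapsto(-t,\sigma^2/u)$. Reflection about the midpoint of the cycle thus turns $u$ into $\sigma^2/u$. In particular, the cycle ends at $u=\sigma$.

Given $(\tau_k)_{k\in\mathbb Z}$ with $\inf_k\tau_k>0$, concatenate the corresponding cycles so that cycle $1$ starts at time $0$. This defines $u_*:\mathbb R\to(r_-,r_+)$ and $h_*:\mathbb R\to\{\alpha,\gamma\}$. The function
$$x_*(s)=\exp\Big(-\int_0^su_*\Big)$$
is a decreasing bijection from $\mathbb R$ onto $(0,+\infty)$, and $\ddot x_*+h_*\dot x_*+\sigma^2x_*=0$ almost everywhere. Define $g$ as the odd Lipschitz function with
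$$g'(x_*(s))=h_*(s)\quad\text{for almost every }s.$$
With $\lambda_*=-(\dot x_*+g(x_*))/\sigma$, the pair $(x_*,\lambda_*)$ solves (5).

Set $K_*(s)=\int_0^s(\gamma-h_*)$ and $D(s)=\int_0^s(\sigma^2/u_*-u_*)$. Each cycle increases $K_*$ by at most $\kappa$. By the reflection symmetry, $D$ increases on the first half of each cycle and returns to zero at its end. Since $\dot D\le\delta$,
$$0\le D\le\delta(\tau_k+\vartheta)\quad\text{on cycle }k.\tag{7}$$
Dividing (6) by $u_*$ and integrating gives
$$\log x_*(s)=-\frac{\gamma s}2+\frac{K_*(s)+D(s)}2-\frac12\log\frac{u_*(s)}\sigma.\tag{8}$$

The function $g$ has been tailored to one solution. The next lemma shows that every other solution falls behind it by at most a logarithmic delay.

**Lemma 3.1.** *Let $z=(x,\lambda)$ be a non-zero solution of (5). Then $[0,+\infty)$ splits into consecutive, possibly empty, intervals $I_1,I_2,I_3$, where $I_2$ has length at most $2/\gamma$, with the following property. If $I\in\{I_1,I_3\}$ is non-empty with left endpoint $t_0$, then $|x(t_0)|=x_*(s_0)$ for some $s_0$, and for all $t\in I$,*
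$$\|z(t)\|\le\Big(1+\frac{3\gamma}\sigma\Big)\,x_*\Big(s_0+t-t_0-\frac1{r_-}\log\big(1+3\gamma e^{D(s_0)}(t-t_0)\big)\Big).\tag{9}$$

*Proof.* Since $x$ and $\dot x$ do not vanish together, $u=-\dot x/x$ is defined in $\mathbb R\cup\{\infty\}$. On an interval where $x\ne0$, we may suppose by oddness that $x>0$. Define $s(t)$ by $x_*(s(t))=x(t)$, and let $w=u_*(s)-u$. Then
$$1-\dot s=\frac w{u_*(s)},\qquad xw=\sigma\big(\lambda_*(s)-\lambda\big).$$
Differentiating the second identity gives $\frac d{dt}(xw)=-\sigma^2xw/u_*(s)$, that is,
$$\dot w=\Big(u-\frac{\sigma^2}{u_*(s)}\Big)w.\tag{10}$$
In particular, $w$ keeps its sign as long as $x\ne0$.

Let $I_1$, $I_2$ and $I_3$ be the sets of times at which, respectively,
$$u_*(s)<u\le2\gamma,\qquad|u|>2\gamma\ \ (\text{including }u=\infty),\qquad-2\gamma\le u\le u_*(s).$$
The function $x$ cannot reach zero while $u$ stays bounded. The third condition is thus forward invariant, by (10) and because $\dot u>0$ when $u\le0$. Likewise, the first condition can only give way to the second. On $I_2$, the function $v=x/\dot x$ satisfies $|v|<1/(2\gamma)$ and
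$$\dot v=1+hv+\sigma^2v^2\ge1/2.$$
Hence the solution reaches $u=-2\gamma$, and enters $I_3$, within time $2/\gamma$. This gives the splitting.

On $I_1\cup I_3$ we have $\sigma|\lambda|\le|\dot x|+|g(x)|\le3\gamma|x|$, so $\|z\|\le(1+3\gamma/\sigma)x_*(s)$. It remains to bound the delay $\Delta(t)=(t-t_0)-(s(t)-s_0)$, which satisfies $\dot\Delta=w/u_*(s)$.

On $I_1$ we have $w<0$, so $\Delta\le0$. On $I_3$ we have $0\le w\le3\gamma$, and (10) yields
$$\frac d{dt}\big(we^{D(s)}\big)=-\frac{\sigma^2}{u_*(s)}\,\dot\Delta\,we^{D(s)}\le-r_-\dot\Delta\,we^{D(s)}.$$
Thus $we^{D(s)+r_-\Delta}\le3\gamma e^{D(s_0)}$. Using $D\ge0$ and $u_*\ge r_-$, we obtain
$$\frac d{dt}e^{r_-\Delta}=\frac{r_-}{u_*(s)}\,we^{r_-\Delta}\le3\gamma e^{D(s_0)}.$$
Integration over $[t_0,t]$ proves (9). ∎

### 3.2. Decay estimates

Cycles of equal length give estimates that are uniform in the initial data.

**Theorem 3.2.** *Let $\alpha^2<4\beta$. For every $\rho<\gamma/2$, there exist an even function $f\in\mathcal F$ and a constant $C$ such that all solutions of (AH) satisfy (2).*

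*Proof.* Fix $\rho'$ with $\max\{\rho,\alpha/2\}<\rho'<\gamma/2$. We first choose, for each $\sigma\in[\sqrt\beta,a]$, an odd function $g_\sigma$ with slopes in $[\alpha,\gamma]$ such that (5) satisfies (2) with a constant independent of $\sigma$.

If $\sigma\ge\rho'$, take $g_\sigma(x)=2\rho'x$. The matrix $M$ of (5) satisfies $(M+\rho'\,\mathrm{Id})^2=-(\sigma^2-\rho'^2)\,\mathrm{Id}$. Hence $\|e^{tM}\|\le(1+(\rho'+a)t)e^{-\rho't}$.

If $\sqrt\beta\le\sigma<\rho'$, use Section 3.1 with all $\tau_k$ equal to a number $\tau$ satisfying $\kappa(\sqrt\beta)/(4\tau)\le\gamma/2-\rho'$. Let $P\in[2\tau,2\tau+\vartheta]$ be the period of $u_*$, and let $\bar\rho$ be its mean. By (8),
$$\bar\rho=\frac\gamma2-\frac{K_*(P)}{2P}\in[\rho',\gamma/2].$$
Moreover, $|\log x_*(s)+\bar\rho s|\le\gamma P$ and $D(s)\le\gamma P$ for all $s$. On $I_1$ and on $I_3$, estimate (9) therefore gives
$$\|z(t)\|\le C(1+t)^{\bar\rho/r_-}e^{-\bar\rho(t-t_0)}\|z(t_0)\|.$$
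The norm does not increase on $I_2$, whose length is at most $2/\gamma$. Combining the three intervals yields
$$\|z(t)\|\le C(1+t)^{\gamma/r_-}e^{-\rho't}\|z(0)\|.$$
Since $r_-\ge\beta/\gamma$ and $\vartheta(\sigma)\le\vartheta(\sqrt\beta)$, all constants are uniform in $\sigma$. In both cases, the polynomial factor is absorbed by passing from $\rho'$ to $\rho$.

Now write $X=\ker A\oplus X_1$. By (A2), $A$ maps $X_1$ isomorphically onto $Y$. The polar decomposition and the spectral theorem identify both spaces isometrically with a real space $L^2(\Omega,\mu)$, on which $A$ is multiplication by a measurable function $\sigma:\Omega\to[\sqrt\beta,a]$. For $x^0\in\ker A$ and $x^1\in X_1$, put
$$f(x^0+x^1)=\frac\gamma2\|x^0\|^2+\int_\Omega\int_0^{x^1(\omega)}g_{\sigma(\omega)}(r)\,dr\,d\mu(\omega).$$
The map $(\sigma,r)\mapsto g_\sigma(r)$ is Borel, because the breakpoints depend continuously on $\sigma<\rho'$. On $X_1$, the gradient of $f$ acts pointwise through $g_{\sigma(\omega)}$, so $f\in\mathcal F$.

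The component $x^0$ decays as $e^{-\gamma t}$. By dominated convergence and uniqueness, the remaining components are obtained by solving (5) for each $\omega$. Squaring the scalar estimate and integrating over $\Omega$ proves (2). ∎

**Remark 3.3.** The obstruction in Proposition 2.1 is purely asymptotic. In finite dimension, convolve the above $f$ with an even mollifier supported in a ball of radius $\varepsilon$. The result lies in $\mathcal F$ and has the same saddle point. By monotonicity, solutions of the two systems with equal initial data differ by at most $\gamma\varepsilon t$. As $\|z\|$ is non-increasing, for every $\varepsilon'>0$ we obtain a $C^\infty$ objective with $\|z(t)\|\le Ce^{-\rho t}+\varepsilon'$ whenever $\|z(0)\|\le1$. The constant $C$ does not depend on $\varepsilon'$.

In (8), longer cycles reduce $K_*$ but enlarge $D$. Balancing the two produces a term of order $\sqrt t$.

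**Theorem 3.4.** *Let $\dim X=\dim Y<+\infty$, $\alpha^2<4\beta$ and $\gamma>2\|A\|$. There exists $f\in\mathcal F$ such that every non-zero solution of (AH) satisfies*
$$\log\|z(t)\|\le-\gamma t/2+c(\sqrt\beta)\sqrt t+\mathcal O(\log t)\quad\text{as }t\to+\infty.$$

*Proof.* Take $f$ separable in a basis of singular vectors of $A$. Since $c$ is decreasing, it suffices to prove the estimate for (5) with the constant $c(\sigma)$.

Choose $\tau_k=(\kappa/\delta)\max\{k,1\}$. If $s$ lies in cycle $k\ge1$, then $s\ge2\sum_{j=1}^{k-1}\tau_j\ge(\kappa/\delta)(k-1)^2$. Also $K_*(s)\le\kappa k$, and $D(s)\le\kappa k+\delta\vartheta$ by (7). Hence (8) gives
$$\log x_*(s)\le-\gamma s/2+\kappa k+\mathcal O(1)\le-\gamma s/2+\sqrt{\kappa\delta s}+\mathcal O(1).$$
Apply (9) on whichever of $I_1$ and $I_3$ is unbounded. ∎

## 4. Lower bounds for all objectives

In this section, $n=\dim X$ and $m=\dim Y$ are finite, and $f\in\mathcal F$ is arbitrary.

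### 4.1. The exponential rate

By Rademacher's theorem, $H=\nabla^2f$ exists outside a Borel null set $N\subset X$, and $\alpha\,\mathrm{Id}\preceq H\preceq\gamma\,\mathrm{Id}$. Each $\Phi_t$ is bi-Lipschitz. By Fubini's theorem, almost every initial datum therefore gives a solution with $x(t)\notin N$ for almost every $t$. Along such a solution, define the non-decreasing Lipschitz function
$$K(t)=\int_0^t\operatorname{tr}\big(\gamma\,\mathrm{Id}-H(x(s))\big)\,ds.$$

The vector field of (AH) has divergence $-\operatorname{tr}H$. Liouville's formula thus states that, for every Borel function $W\ge0$,
$$\int W(\Phi_tz_0)\,e^{K(t;z_0)-n\gamma t}\,dz_0=\int W(z)\,dz.\tag{11}$$
This is classical for smooth $f$. In general, mollify $f$. The Hessians converge boundedly and in $L^1_{\rm loc}$. On bounded time intervals, the flows converge locally uniformly and are uniformly bi-Lipschitz. Hence the Hessians composed with the flows converge in $L^1_{\rm loc}$. This proves (11) for continuous $W$ with compact support, and so for all $W$.

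**Proposition 4.1.** *For almost every initial datum,*
$$(n+m)\log\|z(t)\|\ge-n\gamma t+K(t)-4\log t-\mathcal O(1)\quad\text{as }t\to+\infty.\tag{12}$$
*In particular, $\rho^*\le n\gamma/(n+m)$.*

*Proof.* The function $W(z)=\|z\|^{-(n+m)}(1+\log^2\|z\|)^{-1}$ is integrable on $X\times Y$. By (11), the series
$$\sum_{j\ge1}j^{-2}\,W(z(j))\,e^{K(j)-n\gamma j}$$
is an integrable function of the initial datum. Its terms are therefore bounded for almost every initial datum. Since $\log\|z(j)\|=\mathcal O(j)$, this gives (12) at integer times. The estimate extends to all large $t$ because $\log\|z\|$ and $K$ are Lipschitz. ∎

**Corollary 4.2.** *If $n=m$ and $\alpha^2<4\beta$, then $\rho^*=\gamma/2$. If $n=m$ and $AA^*=\beta\,\mathrm{Id}$, then (3) holds.*

*Proof.* The first assertion combines Theorem 3.2 with Proposition 4.1. In the second case of (3), Proposition 2.2 gives the upper bound. It is attained by $f=\alpha\|\cdot\|^2/2$, for which (AH) splits into identical linear oscillators. ∎

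### 4.2. The square-root correction

Each passage of a solution from the slow rate to the fast rate increases $K$ by a definite amount, and (12) shows that this loss is permanent. If such passages are rare, the solution instead makes long excursions away from the mean rate $\gamma/2$. The next proof quantifies this alternative.

**Theorem 4.3.** *Let $n=m$ and $\alpha<2\|A\|<\gamma$. For every $f\in\mathcal F$ and almost every initial datum,*
$$\limsup_{t\to+\infty}\frac{\log\|z(t)\|+\gamma t/2}{\sqrt t}\ge\frac{c(\|A\|)}{\sqrt n}.$$

*Proof.* Use (4) with $\sigma=a$. Fix a non-zero solution which satisfies (12) and has $x(t)\notin N$ for almost every $t$.

*Step 1: the velocity.* As $A$ is invertible, $\sqrt\beta\|x\|\le\|\dot\lambda\|$ and $\sqrt\beta\|\lambda\|\le\|\dot x\|+\gamma\|x\|$. Also $\|\dot z\|\le(\gamma+a)\|z\|$. We may therefore replace $z$ by $\dot z$ in the assertion. Set $E(t)=\log\|\dot z(t)\|+\gamma t/2$, so that (12) becomes
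$$E(t)\ge\frac{K(t)}{2n}-\mathcal O(\log t).\tag{13}$$
Put
$$q_0=\limsup_{t\to+\infty}\frac{E(t)}{\sqrt t},\qquad p_0=\liminf_{t\to+\infty}\frac{K(t)}{2n\sqrt t}.$$
We may assume that $q_0<+\infty$. Then (13) gives $0\le p_0\le q_0$ and $K(t)=\mathcal O(\sqrt t)$.

Almost everywhere, $\ddot x=-H\dot x-A^*\dot\lambda$ and $\ddot\lambda=A\dot x$. Let $h=\langle H\dot x,\dot x\rangle/\|\dot x\|^2$, with $h=\gamma$ when $\dot x=0$. Let $u=a\|\dot x\|/\|\dot\lambda\|\in[0,+\infty]$. Then
$$\alpha\le h\le\gamma,\qquad\gamma-h\le\dot K,\qquad\dot E=\frac\gamma2-h\,\frac{u^2}{u^2+a^2},\tag{14}$$
where the last quotient is $1$ for $u=+\infty$. Moreover, $\frac d{dt}\|\dot x\|\le-h\|\dot x\|+a\|\dot\lambda\|$ and $\frac d{dt}\|\dot\lambda\|\ge-a\|\dot x\|$. Where $0<u<+\infty$, it follows that
$$\dot u\le\pi_h(u):=u^2-hu+a^2.$$

*Step 2: the cost of increasing $u$.* Fix $u_1\in(r_-,a)$ and put $u_2=a^2/u_1<r_+$. Define
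$$\delta_1=\gamma\,\frac{a^2-u_1^2}{a^2+u_1^2},\qquad\kappa_1=\int_{u_1}^{u_2}\frac{\gamma-\alpha}{\pi_\alpha(v)}\,dv,\qquad G(t)=\int_{u_1}^{\bar u(t)}\frac{\gamma-\alpha}{\pi_\alpha(v)}\,dv,$$
where $\bar u$ is $u$ truncated to $[u_1,u_2]$. As $u_1\downarrow r_-$, we have $\delta_1\to\delta$ and $\kappa_1\to\kappa$.

The function $G$ is locally Lipschitz with values in $[0,\kappa_1]$. Its derivative vanishes almost everywhere outside $J=\{t\mid u_1<u(t)<u_2\}$. Since $\pi_\alpha>0>\pi_\gamma$ on $[u_1,u_2]$, there is $\nu>0$ with $\pi_\gamma/\pi_\alpha\le-\nu$ on this interval. The identity
$$(\gamma-\alpha)\pi_h=(\gamma-h)\pi_\alpha+(h-\alpha)\pi_\gamma$$
then shows that, almost everywhere on $J$,
$$\dot G\le(\gamma-h)-\nu(h-\alpha)=(1+\nu)(\gamma-h)-\nu(\gamma-\alpha).$$
The middle expression gives $\dot G\le\dot K$. Integrating the last one gives $\nu(\gamma-\alpha)\,|J\cap[0,t]|\le(1+\nu)K(t)+\kappa_1$. Hence
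$$\int_0^t|\dot G|\le2K(t)+\kappa_1,\qquad|J\cap[0,t]|=\mathcal O(\sqrt t).\tag{15}$$

*Step 3: integration by parts.* Let $\chi=1-2G/\kappa_1\in[-1,1]$. By (14):

- if $u\le u_1$, then $\chi=1$ and $\dot E\ge\delta_1/2$;
- if $u\ge u_2$, then $\chi=-1$ and $-\dot E\ge\delta_1/2-\dot K$;
- in all cases, $|\dot E|\le\gamma/2$.

Consequently,
$$\chi\dot E\ge\delta_1/2-\dot K-\gamma\mathbf 1_J\quad\text{almost everywhere}.\tag{16}$$

Take $p<p_0$ and $q>q_0$. By (13), there is $t_0\ge1$ such that $p\le E(t)/\sqrt t\le q$ for $t\ge t_0$. The function $\zeta(t)=E(t)/\sqrt t-(p+q)/2$ then satisfies
$$|\zeta|\le\frac{q-p}2,\qquad\dot\zeta=\frac{\dot E}{\sqrt t}+\mathcal O\Big(\frac1t\Big).$$
The primitive of $\dot K+\gamma\mathbf 1_J$ is $\mathcal O(\sqrt t)$, so $\int_{t_0}^t(\dot K+\gamma\mathbf 1_J)s^{-1/2}\,ds=\mathcal O(\log t)$. Thus (16) yields
$$\int_{t_0}^t\chi\dot\zeta\ge\delta_1\sqrt t-\mathcal O(\log t).$$
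On the other hand, integration by parts and (15) give
$$\int_{t_0}^t\chi\dot\zeta\le\frac{q-p}2\int_{t_0}^t|\dot\chi|+\mathcal O(1)\le\frac{2(q-p)}{\kappa_1}K(t)+\mathcal O(1).$$
Dividing by $\sqrt t$ and taking the lower limit, we find $\kappa_1\delta_1\le4np_0(q-p)$. Let $p\uparrow p_0$, $q\downarrow q_0$ and $u_1\downarrow r_-$. Then
$$\kappa\delta\le4np_0(q_0-p_0)\le nq_0^2,$$
which is the assertion. ∎

**Remark 4.4.** The same arguments apply to the scalar design problem of [8] under a bound on the damping. Consider $\ddot y+h(t)\dot y+\sigma^2y=0$ with measurable $h$ taking values in $[\alpha,\gamma]$, where $\alpha<2\sigma<\gamma$. The pair $(\dot y,\sigma y)$ solves the same linear system as the velocity in Step 1, and (11) holds for its flow with $K=\int_0^t(\gamma-h)$. So the lower bound $c(\sigma)$ holds for this pair, whatever $h$ is.

For $h=h_*$, the functions $x_*$ and $x_*\int_0^tu_*e^{-D}$ form a basis of solutions. They and their derivatives are $\mathcal O(t\,x_*(t))$, so the cycles of Theorem 3.4 attain the bound. In one dimension, an autonomous convex objective therefore matches the best time-dependent damping in both leading terms.

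## 5. Augmented Lagrangians

The fast objectives can be built without knowing the saddle point. Consider the setting of (1), in which the objective is $\alpha\|x-\bar x\|^2/2$ for some $\bar x\in X$. Call $\psi:Y\to\mathbb R$ an *admissible penalty* if it is convex and differentiable, $\nabla\psi(0)=0$, and $\nabla(\psi\circ A)$ is $(\gamma-\alpha)$-Lipschitz. The augmented objective
$$f_\psi(x)=\frac\alpha2\|x-\bar x\|^2+\psi(Ax-b)$$
lies in $\mathcal F$, and the saddle point does not depend on $\psi$. Along the corresponding solutions of (AH), let $R(t)=\|Ax(t)-b\|+\|\lambda(t)-\eta\|$.

**Corollary 5.1.** *Let $X$ be any real Hilbert space, and let $\alpha^2<4\beta$.*

*(i) For every $\rho<\gamma/2$, there is an admissible penalty, independent of $b$ and $\bar x$, such that $R(t)\le Ce^{-\rho t}R(0)$ for all solutions. If $\dim Y<+\infty$, there is no such penalty for $\rho>\gamma/2$.*

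*(ii) Let $\dim Y=1$ and $\gamma>2\|A\|$. Then $c(\|A\|)$ is the least number $q$ for which some admissible penalty makes every solution satisfy*
$$R(t)\le\exp\big(-\gamma t/2+q\sqrt t+o(\sqrt t)\big)\quad\text{as }t\to+\infty.$$

*Proof.* The normalized objective is $\alpha\|x\|^2/2+\psi(Ax)-\psi(0)$. The component in $\ker A$ decouples and does not enter $R$. On $X_1=(\ker A)^\perp$, the operator $A$ is invertible, and $R$ is equivalent to the norm of the error in $X_1\times Y$. Every normalized $f\in\mathcal F$ on $X_1$ arises from an admissible penalty, namely $\psi=(f-\alpha\|\cdot\|^2/2)\circ(A|_{X_1})^{-1}$.

Assertion (i) now follows from Theorem 3.2 and Proposition 4.1. Assertion (ii) follows from Theorems 3.4 and 4.3 with $n=1$ and $\beta=\|A\|^2$. ∎

**Example 5.2.** Take $X=\mathbb R^2$ and $Ax=(x_1+x_2)/\sqrt2$, as in [1, Example 6.2], so that $\|A\|=\beta=1$. Let $\alpha=1$ and $\gamma=10$. The best quadratic penalty produces critical damping, with $R(t)=\mathcal O(te^{-t})$. The penalty obtained from Theorem 3.4 gives
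$$R(t)\le\exp\big(-5t+c\sqrt t+\mathcal O(\log t)\big),\qquad c=\big(144\sqrt2\,\arctan\sqrt2\big)^{1/2}\approx13.95.$$
No admissible penalty improves either constant. For $\alpha=2$, by contrast, Proposition 2.2 shows that no admissible penalty improves on $te^{-t}$, however large $\gamma$ is.

**Remark 5.3.** Several cases are not settled here.

- For general objectives with $m<n<+\infty$ and $\alpha^2<4\beta$, we only locate $\rho^*$ in $[\gamma/2,\,n\gamma/(n+m)]$. In infinite dimension, the corresponding interval is $[\gamma/2,\gamma]$.
- We do not determine $\rho^*$ when the singular values of $A$ are unequal and the smallest is at most $\alpha/2$.
- For $n=m>1$, Theorems 3.4 and 4.3 identify the order $\sqrt t$ of the correction, but not its coefficient.
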